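\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\bi}{\mathbf i}

\title{Sharp Hoeffding Variances and Minimax\\
Entropy Estimation from Classical Shadows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\rho$ be an unknown $d$-dimensional quantum state and $P$ a fixed
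projector of rank $s$ with $P\rho P\preceq\Delta P$. We analyze complete
U-statistics for trace polynomials of $P\rho P$ built from $N$ global
classical shadows, at arbitrary degree. The variance of every Hoeffding
component is bounded above and below by multiples of one explicit sum
of squared divided differences. For trace moments, the sharp rank
factor at order $j$ is $\binom{s+j}{j+1}-\binom{s}{j+1}$, which improves
the known factors $3s(d+1)^{2(j-1)}$ and $(3s)^j$. We then determine the
minimax risk of the small-spectrum entropy functional, up to absolute
constants, for every $\Delta$, every $N$, and all but an exponentially
small fraction of projectors of rank $s\le d/2$. A clipped complete
U-statistic attains it. The same arguments cover the full von Neumann
entropy without an oracle projector. For $N\ge d\ge4$, its minimax mean
squared error has order
$\log^2\{1+d^{3/2}/(\sqrt N\log^2d)\}+d\log^2N/N$. A small fixed error
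therefore requires $\Theta(d^3/\log^4d)$ shadows; the previous bounds
were of orders $d^2$ and $d^3\log^3d$.
\end{abstract}

\section{Introduction}

A classical shadow is an unbiased matrix estimate of a quantum state,
computed from one randomized measurement \cite{HKP}. Averages of
shadows estimate linear functionals, and averages of products of
distinct shadows estimate polynomial ones. A nonsmooth functional such
as the entropy can be handled by approximating it with a polynomial.
The accuracy of that method depends on how fast the variance grows
with the degree.

Fix a projector $P$ of rank $s$, and suppose that the block $A=P\rho P$
satisfies $A\preceq\Delta P$. We consider estimation of
\[
 \Phi_p(A):=\tr p(A)
 \qquad\text{and}\qquad
 H_P(\rho):=-\tr(A\log A)
\]
from $N$ independent global shadows. Song \cite{Song1} decomposed the
variance of the complete U-statistic for $\Phi_p(A)$ by Hoeffding order.
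For the order-$j$ component of the degree-$k$ moment, Theorem~6.1 of
that paper gives
\begin{equation}
 \zeta_{j,k}\le3s(d+1)^{2(j-1)}\Delta^{2(k-j)}.
\label{eq:old}
\end{equation}
This yields a risk bound for $H_P$ at a fixed degree $L$ when
$N\Delta^2$ exceeds a multiple of $Ld^2$. Rank-sensitive constants,
growing degrees, and the full entropy were left open. A result reported
by Senge \cite[Section~10.30.36]{Senge} replaces \eqref{eq:old} by
$(3s)^j\Delta^{2(k-j)}$, and replaces $Ld^2$ by $Ls$ in the condition.

For the von Neumann entropy $S(\rho)=H_I(\rho)$, the same measurement
model is studied in \cite{Song2,Song3}. The second of these papers
places the sample size for a small fixed error between orders $d^2$ and
$d^3\log^3d$, and leaves the minimax rate open. More is known in other
models. For collective measurements, Chen, Gao and Wang \cite{CGW}
constructed an entropy estimator that matches the lower bound of Wang
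\cite{Wang}; see also \cite{FOW}. For unentangled measurements,
Pelecanos, Tan, Tang and Wright \cite{PTTW} bounded the variance of
moment U-statistics. Bakshi, Singh and Tan \cite{BST} sharpened their
two-stage method and estimated the spectrum to constant accuracy from
$O(d^3/\log^4d)$ copies.

Our first result is a two-sided formula for every Hoeffding order, every
polynomial, and every state. It implies
\[
 \zeta_{j,k}\le(1+2\Delta)^j
 \left\{\binom{s+j}{j+1}-\binom s{j+1}\right\}\Delta^{2(k-j)}.
\]
The expression in braces never exceeds $s^j$, and it is asymptotic to
$s^j/(j-1)!$ when $j^2=o(s)$. At $A=\Delta P$, the ratio of the two
sides tends to one as $j(\Delta+s/d)\to0$. On scalar blocks, including
the null block, we obtain the exact variance at every degree.

Our second result is the minimax risk of $H_P$ as a function of
$(s,\Delta,N)$. The upper bound needs no relation between these
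parameters and $d$. The matching lower bound applies to all estimators.
It holds at every cutoff for generic $P$ of rank at most $d/2$, and for
every $P$ of rank at least four when $\Delta\ge\max\{\sqrt{s/N},2/d\}$.
The case $P=I$, $\Delta=1$ answers the question of \cite{Song3} for the
Clifford and Haar measurements.

Several ingredients come from earlier work. Controlling Hoeffding
components by derivatives of $p$, rather than by its coefficients, is
the method of \cite{CGW,BST}. The kernel representation that we use and
a factorial upper bound on its norm appear, for collective
measurements, in \cite[Lemmas~4.2 and~4.3]{CGW}, and our risk upper
bound adapts that analysis to projected shadows. We evaluate the norm
exactly by means of a separation probability for products of long
cycles \cite{BDMS}. The lower bound uses moment matching
\cite{LNS,JVHW,WY}, which has also been applied to Schatten norms in
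Gaussian noise \cite{TV}. Its main step is to build the state from
independent random rank-one terms and to change their laws one at a
time. Each change is controlled by a Fisher information bound. No high
moments of the measurement ensemble are needed, which matters because
the Clifford orbit is only a 3-design.

Section~\ref{sec:model} fixes the model, and Section~\ref{sec:variance}
states the variance formulas. Sections~\ref{sec:upper}
and~\ref{sec:lower} give the upper and lower risk bounds.
Section~\ref{sec:numerics} compares the variance bounds numerically.
The proofs follow in the Supplementary Material.

\section{Shadow model and complete U-statistics}
\label{sec:model}

Let $d\ge2$, and let $\nu$ be a projective 3-design on the unit sphere
of $\C^d$. This means that
\begin{equation}
 \int(\phi\phi^*)^{\otimes k}\,d\nu(\phi)
 =\frac1{d(d+1)\cdots(d+k-1)}\sum_{\pi\in\mathfrak S_k}W_\pi,
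 \qquad k\le3,
\label{eq:design}
\end{equation}
where $W_\pi$ permutes tensor factors. For Hermitian $R$, put
$f_R(\phi):=d\langle\phi,R\phi\rangle$. We observe independent vectors
$\phi_1,\ldots,\phi_N$ with density $f_\rho$ with respect to $\nu$, and
form the shadows $\widehat\rho_i=(d+1)\phi_i\phi_i^*-I$. The Haar
measurement is of this form. So is the global Clifford protocol
\cite{HKP,Webb}, in which $\phi_i$ is the observed stabilizer state and
the likelihood depends on the record only through $\phi_i$.

Throughout, $P$ is a deterministic projector of rank $s\ge1$, and
$\rho$ belongs to
\[
 \Theta(P,\Delta):=\{\rho\succeq0:\ \tr\rho=1,\
 P\rho P\preceq\Delta P\},\qquad0<\Delta\le1.
\]
The eigenvalues of $A=P\rho P$ on the range of $P$ are
$\lambda_1,\ldots,\lambda_s$, and $m:=\tr A$. Set
$Y_i:=P\widehat\rho_iP$ and $E_i:=Y_i-A$, so that $\E E_i=0$. The
letters $c,C$ and the symbol $\asymp$ refer to positive absolute
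constants.

For a real polynomial $p(x)=\sum_{k=1}^La_kx^k$ with $L\le N$, define
\[
 h_k(Z_1,\ldots,Z_k):=\frac1{k!}\sum_{\pi\in\mathfrak S_k}
 \tr(Z_{\pi(1)}\cdots Z_{\pi(k)}),\qquad
 \widehat\Phi_p^U:=\sum_{k=1}^L\frac{a_k}{\binom Nk}
 \sum_{i_1<\cdots<i_k}h_k(Y_{i_1},\ldots,Y_{i_k}).
\]
Following \cite{Song1}, write
\[
 \psi_{j,k}:=h_k(E_1,\ldots,E_j,A,\ldots,A),\qquad
 \zeta_{j,k}:=\E\psi_{j,k}^2,\qquad
 \Psi_j:=\sum_{k=j}^La_k\binom kj\psi_{j,k}.
\]
The Hoeffding decomposition \cite{Hoeffding} gives
\begin{equation}
 \E\widehat\Phi_p^U=\Phi_p(A),\qquad
 \Var(\widehat\Phi_p^U)=\sum_{j=1}^L\binom Nj^{-1}\E\Psi_j^2;
\label{eq:hoeffding}
\end{equation}
see \cite[Theorem~6.2]{Song1}. These identities use only independence
and multilinearity, so they hold for every $\nu$ considered here.

\section{Variance formulas at every degree}
\label{sec:variance}

Let $p'[x_1,\ldots,x_j]$ be the divided difference of $p'$, with
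repeated nodes allowed. For $\bi=(i_1,\ldots,i_j)$, let $\ell(\bi)$ be
the number of distinct entries. Define
\[
 D_j(p,A):=\frac1j\sum_{1\le i_1\le\cdots\le i_j\le s}
 \frac{p'[\lambda_{i_1},\ldots,\lambda_{i_j}]^2}{j+1-\ell(\bi)},
 \qquad
 \omega_j(s):=\binom{s+j}{j+1}-\binom s{j+1},
\]
and
\[
 \alpha_d:=\frac{d+1}{d+2},\qquad
 \gamma_-:=\frac{d+1-s-m}{d+2},\qquad
 \gamma_+:=\alpha_d(1+2\Delta).
\]
Then $0\le\gamma_-\le\gamma_+\le3$. We write $\norm{\cdot}_\Delta$ for
the supremum norm on $[0,\Delta]$.

\begin{theorem}[Two-sided formula for all Hoeffding orders]
\label{thm:variance}
For every $\rho\in\Theta(P,\Delta)$ and $1\le j\le L\le N$,
\begin{equation}
 \gamma_-^j\,D_j(p,A)\le\E\Psi_j^2\le\gamma_+^j\,D_j(p,A).
\label{eq:two-sided}
\end{equation}
In particular, for $j\le k$,
\begin{equation}
 \zeta_{j,k}\le\gamma_+^j\,\omega_j(s)\,\Delta^{2(k-j)},
\label{eq:zeta}
\end{equation}
and $\zeta_{j,k}\ge\gamma_-^j\omega_j(s)\Delta^{2(k-j)}$ if
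$A=\Delta P$. Moreover,
\begin{equation}
 \Var(\widehat\Phi_p^U)\le\sum_{j=1}^L
 \frac{\gamma_+^j\,\omega_j(s)}{\binom Nj}
 \left(\frac{\|p^{(j)}\|_\Delta}{j!}\right)^2,
\label{eq:poly-var}
\end{equation}
and
\begin{equation}
 \omega_j(s)\le\min\left\{s^j,\
 \frac{s(s+1)\cdots(s+j-1)}{(j-1)!}\right\}.
\label{eq:omega}
\end{equation}
\end{theorem}

By \eqref{eq:omega}, the bound \eqref{eq:zeta} is always at least as
strong as that of \cite{Senge}. For $j^2\le s$, it is smaller by a factor
of order $(j-1)!\,(3/\gamma_+)^j$. The block $A=\Delta P$ is admissible
whenever $s<d$ and $s\Delta\le1$, and $(\gamma_+/\gamma_-)^j\to1$ when
$j(\Delta+s/d)\to0$. Hence no smaller function of $(j,s)$ can replace
$\omega_j(s)$ in \eqref{eq:zeta}.

\begin{proposition}[Exact variances on scalar blocks]
\label{prop:scalar}
Suppose $A=\lambda P$. Put $\beta:=\alpha_d(1+2\lambda)$ and
$\theta:=\alpha_d\lambda^2+(1+\lambda)^2/(d+2)$. Then
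\begin{equation}
 \E\Psi_j^2=\left(\frac{p^{(j)}(\lambda)}{j!}\right)^2
 \left\{\sum_{v=0}^{j-1}\binom jv\beta^{j-v}(-\theta)^v
 \omega_{j-v}(s)+(-\theta)^js^2\right\}.
\label{eq:scalar}
\end{equation}
\end{proposition}

The case $\lambda=0$, $j=2$ is the null-block formula of
\cite[Corollary~4.3]{Song1}. Both results of this section are proved in
Section~\ref{supp:variance}.

\section{Application to the small-spectrum entropy functional}
\label{sec:upper}

Let $g(y)=-y\log y$, with $g(0)=0$. On $[0,1]$ it has the Chebyshev
expansion $g(y)=\sum_{k\ge0}c_kT_k(2y-1)$, where
\begin{equation}
 c_k=\frac{(-1)^{k+1}}{k(k^2-1)},\qquad k\ge2;
\label{eq:cheb}
\end{equation}
see \cite[Supplementary Section~3.1]{Song1}. We keep the polynomials of
that paper,
\[
 Q_L(y):=\sum_{k=1}^Lc_k\{T_k(2y-1)-T_k(-1)\},\qquad
 p_{L,\Delta}(x):=\Delta Q_L(x/\Delta)-x\log\Delta,
\]
and let the degree depend on $(s,\Delta,N)$. Put
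\begin{equation}
 \delta:=\sqrt{\frac sN},\quad
 r:=\sqrt{\frac\delta\Delta},\quad
 \Lambda:=\frac{\log(2s)}{\log(1+r)},\quad
 \eta:=\frac\Delta{(1+\Lambda)^2},\quad
 t:=\min\{\delta,s\Delta,1\}.
\label{eq:parameters}
\end{equation}
Here $1+\Lambda$ is the order of the degree that will be used, and
$\eta$ is the resulting approximation error per eigenvalue. Define
\begin{equation}
 \mathcal R(s,\Delta,N):=\log^2(1+s\eta)+t^2\log^2(es/t).
\label{eq:rate}
\end{equation}
Take $L:=\min\{N,1+\lfloor\Lambda/72\rfloor\}$ and $p=p_{L,\Delta}$. Let
$\widehat H_P$ be $\widehat\Phi_p^U$ clipped to the interval
$[0,\bar m\log(es/\bar m)]$, where $\bar m:=\min\{s\Delta,1\}$.

\begin{theorem}[Entropy risk at every rank, cutoff, and sample size]
\label{thm:upper}
For every projector $P$ of rank $1\le s\le d$, every $0<\Delta\le1$, and
every $N\ge1$,
\[
 \sup_{\rho\in\Theta(P,\Delta)}
 \E\{\widehat H_P-H_P(\rho)\}^2\le C\,\mathcal R(s,\Delta,N).
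\]
\end{theorem}

The proof is in Section~\ref{supp:upper}. If $\Delta\ge\sqrt{s/N}$, then
$r\le1$, $\eta\asymp\delta/\log^2(2s)$, and $t=\delta$. In that range
\begin{equation}
 \mathcal R(s,\Delta,N)\asymp
 \log^2\left\{1+\frac{s^{3/2}}{\sqrt N\log^2(2s)}\right\}
 +\frac{s\log^2(eN)}N,
\label{eq:large-cutoff}
\end{equation}
which does not depend on $\Delta$. The fixed-degree bound of
\cite[Corollary~7.2]{Song1} contains a term of order $s^2\Delta^2$ and
so needs a shrinking cutoff. Theorem~\ref{thm:upper} allows $\Delta=1$,
where no assumption on the state remains.

\begin{remark}[Computation]
In the range of \eqref{eq:large-cutoff}, the degree has order
$\Delta^{1/2}(N/s)^{1/4}\log(2s)$. The theorem concerns statistical risk.
We do not give a fast algorithm for complete U-statistics of this
degree.
\end{remark}

\section{A minimax lower bound for entropy estimation}
\label{sec:lower}

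Let
\[
 R^*(P,\Delta,N):=\inf_{\widehat H}\sup_{\rho\in\Theta(P,\Delta)}
 \E\{\widehat H-H_P(\rho)\}^2,
\]
where $\widehat H$ may use the entire unprojected data. For a state
$\rho$ with $f_\rho>0$ almost everywhere, the Fisher information form on
traceless Hermitian matrices is
$\mathcal I_\rho(R,R'):=\int f_Rf_{R'}/f_\rho\,d\nu$. We call $P$
\emph{regular} if $s\le d/2$ and the state $\sigma:=(I-P)/(d-s)$
satisfies $f_\sigma>0$ almost everywhere and
\begin{equation}
 \mathcal I_\sigma(R,R)\le128\norm R_F^2
 \quad\text{for every traceless Hermitian }R.
\label{eq:regular}
\end{equation}

\begin{proposition}[Generic projectors are regular]
\label{prop:regular}
Let $Q$ be a projector of rank $k\ge4$. A uniformly random subprojector
of $Q$ of rank $1\le s\le k/2$ is regular with probability at least
$1-2^{1-k}$.
\end{proposition}

Taking $Q=I$ with $d\ge4$, all but a fraction $2^{1-d}$ of the
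projectors of each rank $s\le d/2$ are regular. For the Haar measurement
all of them are, by unitary invariance.

\begin{theorem}[Matching lower bound]
\label{thm:lower}
Suppose that either
\begin{enumerate}
\item[(a)] $P$ is regular; or
\item[(b)] $P$ is any projector of rank $4\le s\le d$, and
 $\Delta\ge\max\{\sqrt{s/N},\,2/d\}$.
\end{enumerate}
Then $R^*(P,\Delta,N)\ge c\,\mathcal R(s,\Delta,N)$. Consequently,
$R^*(P,\Delta,N)\asymp\mathcal R(s,\Delta,N)$, and $\widehat H_P$ is
minimax up to an absolute constant.
\end{theorem}

At the balanced cutoff $\Delta=N^{-1/2}$, one has $r=s^{1/4}$ and
$\Lambda\le5$. For $N\ge s^2$, the rate is then $(s^2+s\log^2N)/N$. Thus
the bound for the quadratic rule in \cite[Corollary~7.1]{Song1} cannot
be improved there by any estimator when $P$ is regular.

\begin{corollary}[Minimax risk of the von Neumann entropy]
\label{cor:full}
For $N\ge d\ge4$,
\begin{equation}
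 \inf_{\widehat S}\sup_\rho\E\{\widehat S-S(\rho)\}^2
 \asymp\log^2\left(1+\frac{d^{3/2}}{\sqrt N\log^2d}\right)
 +\frac{d\log^2N}N.
\label{eq:full}
\end{equation}
For $N\le d$, the minimax risk has order $\log^2d$. If $\varepsilon$ is
below a small absolute constant, the number of shadows that is necessary
and sufficient for root mean squared error $\varepsilon$ has order
\[
 \frac{d^3}{\varepsilon^2\log^4d}
 +\frac{d\log^2(1/\varepsilon)}{\varepsilon^2}.
\]
\end{corollary}

The three statements are proved in Section~\ref{supp:lower}.

\begin{remark}[Scope]
The lower bounds concern independent outcomes of a fixed design. They
say nothing about adaptive or collective measurements. Under the
Clifford protocol, a projector whose range contains a stabilizer state
is not regular, and for such a projector we claim optimality only in
case (b).
\end{remark}

\section{Numerical results}
\label{sec:numerics}

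Table~\ref{tab:null} evaluates the closed forms for the fully degenerate
component $\zeta_{j,j}$ at a null block. No simulation is involved. The
exact values come from \eqref{eq:scalar}, and the two bounds come from
\eqref{eq:two-sided} with $\Delta\downarrow0$. The upper bound is within
$0.2\%$ of the exact value in each row.

\begin{table}[ht]
\centering
\caption{The component $\zeta_{j,j}$ at $A=0$, with $d=1024$ and $s=16$.}
\label{tab:null}
\begin{tabular}{cccccc}
\toprule
$j$ & lower bound & exact & upper bound & $(3s)^j$ & $3s(d+1)^{2(j-1)}$\\
\midrule
2 & $247.6$ & $255.5$ & $255.5$ & $2.3\times10^3$ & $5.0\times10^7$\\
3 & $1955$ & $2049$ & $2050$ & $1.1\times10^5$ & $5.3\times10^{13}$\\
4 & $1.042\times10^4$ & $1.108\times10^4$ & $1.109\times10^4$
  & $5.3\times10^6$ & $5.6\times10^{19}$\\
6 & $1.439\times10^5$ & $1.579\times10^5$ & $1.582\times10^5$
  & $1.2\times10^{10}$ & $6.1\times10^{31}$\\
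\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

The Hoeffding components of a trace-polynomial U-statistic are governed
by divided differences of $p'$ and by the rank factor $\omega_j(s)$.
With this factor, the Chebyshev entropy rule can be used at growing
degree. It then attains the minimax risk for the small-spectrum
functional under the conditions of Theorem~\ref{thm:lower}, and for the
von Neumann entropy. It remains open whether the same risk can be
attained in polynomial time, and what the rate is for nonregular
projectors at very small cutoffs.

\begin{thebibliography}{99}
\small
\bibitem{BST} A.~Bakshi, A.~V. Singh, and X.~Tan. Optimal spectrum
estimation. arXiv:2609.30171, 2026.
\bibitem{BDMS} O.~Bernardi, R.~R.~X. Du, A.~H. Morales, and R.~P.
Stanley. Separation probabilities for products of permutations.
\emph{Combin. Probab. Comput.}, 23:201--222, 2014.
\bibitem{CGW} Z.~Chen, M.~Gao, and Q.~Wang. Optimal von Neumann entropy
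estimation. arXiv:2608.11151, 2026.
\bibitem{DS} K.~R. Davidson and S.~J. Szarek. Local operator theory,
random matrices and Banach spaces. In \emph{Handbook of the Geometry of
Banach Spaces, Vol.~I}, 317--366. North-Holland, 2001.
\bibitem{FOW} M.~Fanizza, R.~O'Donnell, and C.~Wadhwa. Spectrum
estimation is almost as hard as tomography. arXiv:2607.29680, 2026.
\bibitem{FH} W.~Fulton and J.~Harris. \emph{Representation Theory: A
First Course}. Springer, 1991.
\bibitem{Hoeffding} W.~Hoeffding. A class of statistics with
asymptotically normal distribution. \emph{Ann. Math. Statist.},
19:293--325, 1948.
\bibitem{HKP} H.-Y. Huang, R.~Kueng, and J.~Preskill. Predicting many
properties of a quantum system from very few measurements.
\emph{Nat. Phys.}, 16:1050--1057, 2020.
\bibitem{JVHW} J.~Jiao, K.~Venkat, Y.~Han, and T.~Weissman. Minimax
estimation of functionals of discrete distributions.
\emph{IEEE Trans. Inform. Theory}, 61:2835--2885, 2015.
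\bibitem{LNS} O.~Lepski, A.~Nemirovski, and V.~Spokoiny. On estimation
of the $L_r$ norm of a regression function.
\emph{Probab. Theory Related Fields}, 113:221--253, 1999.
\bibitem{PTTW} A.~Pelecanos, X.~Tan, E.~Tang, and J.~Wright. Beating
full state tomography for unentangled spectrum estimation.
arXiv:2504.02785, 2025.
\bibitem{PWBM} A.~Perry, A.~S. Wein, A.~S. Bandeira, and A.~Moitra.
Optimality and sub-optimality of PCA I: Spiked random matrix models.
\emph{Ann. Statist.}, 46:2416--2451, 2018.
\bibitem{Rivlin} T.~J. Rivlin. \emph{Chebyshev Polynomials}, 2nd ed.
Wiley, 1990.
\bibitem{Senge} S.~Senge. LAIF: Autoresearch for the rest of us. A
framework for open computational problems, with its results of October
and November 2026. arXiv:2612.01141, 2026.
\bibitem{Song1} X.~Song. Batched and complete U-statistics for
trace-polynomial estimation from classical shadows. arXiv:2608.22962,
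2026.
\bibitem{Song2} X.~Song. Local and global risk bounds for quantum
entropy estimation under projective-design measurements.
arXiv:2609.29485, 2026.
\bibitem{Song3} X.~Song. A frame-spread lower bound for quantum entropy
estimation under fixed rank-one measurements. arXiv:2610.00270, 2026.
\bibitem{Stanley} R.~P. Stanley. Two enumerative results on cycles of
permutations. \emph{European J. Combin.}, 32:937--943, 2011.
\bibitem{TV} S.~Th\'epaut and N.~Verzelen. Optimal estimation of
Schatten norms of a rectangular matrix. arXiv:2111.13551, 2021.
\bibitem{Tsybakov} A.~B. Tsybakov. \emph{Introduction to Nonparametric
Estimation}. Springer, 2009.
\bibitem{Wang} Q.~Wang. A unified complexity framework for quantum
property testing. arXiv:2608.02600, 2026.
\bibitem{Webb} Z.~Webb. The Clifford group forms a unitary 3-design.
\emph{Quantum Inf. Comput.}, 16:1379--1400, 2016.
\bibitem{WY} Y.~Wu and P.~Yang. Minimax rates of entropy estimation on
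large alphabets via best polynomial approximation.
\emph{IEEE Trans. Inform. Theory}, 62:3702--3720, 2016.
\end{thebibliography}

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand*{\theHsection}{supp.\arabic{section}}
\renewcommand*{\theHequation}{supp.\arabic{equation}}

\begin{center}\Large Supplementary Material\end{center}

The notation of the article remains in force. We identify the range of
$P$ with $\C^s$ through an eigenbasis of $A$. The real space of
Hermitian matrices on it, with inner product $\tr(RR')$, is denoted by
$\mathbb H_P$.

\section{Variance calculation}
\label{supp:variance}

\subsection{Bounds on the covariance operator}

Define $\mathcal C_A$ on $\mathbb H_P$ by
$\langle R,\mathcal C_AR'\rangle=\E\{\tr(RE_1)\tr(R'E_1)\}$. For
$R\in\mathbb H_P$, put $x=\tr R$ and $y=\tr(AR)$. By \eqref{eq:design},
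\[
 \E\langle\phi_1,R\phi_1\rangle=\frac{x+y}{d+1},\qquad
 \E\langle\phi_1,R\phi_1\rangle^2
 =\frac{x^2+2xy+\tr(R^2)+2\tr(AR^2)}{(d+1)(d+2)}.
\]
Since $\tr(RY_1)=(d+1)\langle\phi_1,R\phi_1\rangle-x$, it follows that
\begin{equation}
 \langle R,\mathcal C_AR\rangle
 =\alpha_d\{\tr(R^2)+2\tr(AR^2)-y^2\}-\frac{(x+y)^2}{d+2}.
\label{s:cov}
\end{equation}
This is the formula of \cite[Theorem~4.1]{Song1} with the square
completed. Dropping the two negative terms bounds it above by
$\gamma_+\tr(R^2)$. The Cauchy--Schwarz inequality gives
$y^2\le m\tr(AR^2)$ and $(x+y)^2\le(s+m)\tr\{(P+A)R^2\}$. Hence
\[
 \langle R,\mathcal C_AR\rangle\ge\gamma_-\tr(R^2)
 +\left\{\alpha_d(2-m)-\frac{s+m}{d+2}\right\}\tr(AR^2).
\]
The last coefficient is nonnegative because $m\le1$ and $s\le d$.
Therefore
\begin{equation}
 \gamma_-\mathrm{Id}\preceq\mathcal C_A\preceq\gamma_+\mathrm{Id}.
\label{s:sandwich}
\end{equation}

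\subsection{The canonical kernels}

The representation in this subsection is equivalent to
\cite[Lemma~4.2]{CGW}. Regard $\Psi_j$ as a symmetric $j$-linear form on
$\mathbb H_P$. By multilinearity, $\Psi_j(Z,\ldots,Z)$ is the
coefficient of $z^j$ in $\tr p(A+zZ)$. Differentiating in $z$, it is
$1/j$ times the coefficient of $z^{j-1}$ in $\tr\{Zp'(A+zZ)\}$. When
$p'(x)=x^n$, the latter coefficient is
\[
 \sum_{n_1+\cdots+n_j=n-j+1}\tr(A^{n_1}Z\cdots A^{n_j}Z).
\]
The sum of $x_1^{n_1}\cdots x_j^{n_j}$ over the same exponents is the
divided difference of $x^n$ at $x_1,\ldots,x_j$. By linearity in $p$,
\[
 \Psi_j(Z,\ldots,Z)=\sum_{\bi\in[s]^j}w_\bi\,
 Z_{i_1i_2}Z_{i_2i_3}\cdots Z_{i_ji_1},\qquad
 w_\bi:=\frac1j\,p'[\lambda_{i_1},\ldots,\lambda_{i_j}].
\]

On $(\C^s)^{\otimes j}$, let $M$ be diagonal with entries $w_\bi$, and
let $\Omega$ be the average of $W_\pi$ over all $j$-cycles $\pi$. Both
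are Hermitian and commute with every $W_\pi$, and so does $F:=M\Omega$.
The last display equals $\tr(FZ^{\otimes j})$. Polarization gives
$\Psi_j(Z_1,\ldots,Z_j)=\tr\{F(Z_1\otimes\cdots\otimes Z_j)\}$. The
Hermitian matrices on $(\C^s)^{\otimes j}$ form the Hilbert space
$\mathbb H_P^{\otimes j}$. Independence of $E_1,\ldots,E_j$ and
\eqref{s:sandwich} now give
\begin{equation}
 \E\Psi_j^2=\langle F,\mathcal C_A^{\otimes j}F\rangle
 \in\bigl[\gamma_-^j\tr(F^2),\ \gamma_+^j\tr(F^2)\bigr].
\label{s:tensor}
\end{equation}

\subsection{The norm of the kernel}

Let $G_\bi\subseteq\mathfrak S_j$ be the stabilizer of $\bi$. It is a
product of $\ell=\ell(\bi)$ symmetric groups. The diagonal entry of
$\Omega^2$ at $\bi$ is $\Pr(\pi_1\pi_2\in G_\bi)$, where $\pi_1,\pi_2$
are independent uniform $j$-cycles. We need the identity
\begin{equation}
 \Pr(\pi_1\pi_2\in G_\bi)=\frac{\abs{G_\bi}}{j!}\cdot\frac j{j+1-\ell}.
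\label{s:separation}
\end{equation}
It is a special case of the separation probabilities of \cite{BDMS}. We
include a short proof from standard character theory \cite{FH}.

The irreducible characters that do not vanish on a $j$-cycle are those
of the exterior powers of the standard representation. Call them
$\chi_0,\ldots,\chi_{j-1}$. The character $\chi_v$ has degree
$\binom{j-1}v$ and takes the value $(-1)^v$ on a $j$-cycle. Frobenius'
formula therefore gives
\[
 \Pr(\pi_1\pi_2=\pi)=\frac1{j!}\sum_{v=0}^{j-1}
 \binom{j-1}v^{-1}\chi_v(\pi).
\]
If $\Pi_\pi$ is the $j\times j$ permutation matrix of $\pi$, then
$\det(I+z\Pi_\pi)=(1+z)\sum_v\chi_v(\pi)z^v$. The average of this
determinant over a full symmetric group is $1+z$, because only $\chi_0$
is trivial. Its average over $G_\bi$ is thus $(1+z)^\ell$, so the
average of $\chi_v$ over $G_\bi$ is $\binom{\ell-1}v$. Finally, the beta
integral gives
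\[
 \sum_{v=0}^{\ell-1}\frac{\binom{\ell-1}v}{\binom{j-1}v}
 =j\int_0^1\sum_{v=0}^{\ell-1}\binom{\ell-1}vx^v(1-x)^{j-1-v}\,dx
 =j\int_0^1(1-x)^{j-\ell}\,dx=\frac j{j+1-\ell}.
\]
This proves \eqref{s:separation}. A tuple $\bi$ has $j!/\abs{G_\bi}$
distinct rearrangements, all with the same weight. Hence
\begin{equation}
 \tr(F^2)=\tr(M^2\Omega^2)
 =\sum_{i_1\le\cdots\le i_j}\frac{j\,w_\bi^2}{j+1-\ell(\bi)}=D_j(p,A).
\label{s:norm}
\end{equation}

\subsection{Proof of Theorem~\ref{thm:variance}}

Equations \eqref{s:tensor} and \eqref{s:norm} give
\eqref{eq:two-sided}. There are $\binom s\ell\binom{j-1}{\ell-1}$
nondecreasing tuples with $\ell$ distinct entries. Taking all weights
equal to one and using Vandermonde's identity, we obtain
\begin{equation}
 \tr(\Omega^2)=\sum_{i_1\le\cdots\le i_j}\frac j{j+1-\ell(\bi)}
 =\sum_{\ell=1}^j\binom s\ell\binom j{j+1-\ell}=\omega_j(s).
\label{s:omega}
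\end{equation}
This is the Zagier--Stanley cycle-count formula; see \cite{Stanley}.
Since $\norm\Omega_{\rm op}\le1$, we have $\omega_j(s)\le s^j$. Also
$\omega_j(s)=\sum_{i=0}^{j-1}\binom{s+i}j\le j\binom{s+j-1}j$. This
proves \eqref{eq:omega}.

The mean value theorem for divided differences gives
$\abs{w_\bi}\le\|p^{(j)}\|_\Delta/j!$. Thus
$D_j(p,A)\le\omega_j(s)(\|p^{(j)}\|_\Delta/j!)^2$, and
\eqref{eq:hoeffding} yields \eqref{eq:poly-var}. For $p(x)=x^k$, we have
$\Psi_j=\binom kj\psi_{j,k}$ and
$\abs{w_\bi}\le\binom kj\Delta^{k-j}$, with equality if $A=\Delta P$.
Both statements about $\zeta_{j,k}$ follow. \qed

\subsection{Proof of Proposition~\ref{prop:scalar}}

If $A=\lambda P$, then $F=\{p^{(j)}(\lambda)/j!\}\Omega$, and $\Omega$
represents the form $h_j$. By \eqref{s:cov},
$\mathcal C_A(R)=\beta R-\theta\tr(R)P$. Expand
$\langle\Omega,\mathcal C_A^{\otimes j}\Omega\rangle$ according to the
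set of factors that carry the rank-one part. A set of size $v$
contributes $\beta^{j-v}(-\theta)^v$ times the squared norm of the form
obtained from $h_j$ by setting $v$ arguments equal to $P$. For $v<j$,
that form is $h_{j-v}$, with squared norm $\omega_{j-v}(s)$ by
\eqref{s:omega}. For $v=j$, it is the number $s$. Summing over the sets
proves \eqref{eq:scalar}. \qed

\section{Entropy-functional upper bound}
\label{supp:upper}

In this section $p=p_{L,\Delta}$ and $\eta_L:=\Delta/L^2$.

\subsection{The approximation bias}

Write $y=\sin^2\vartheta\in(0,1]$. Then
$T_k(2y-1)=(-1)^k\cos(2k\vartheta)$ and
$\sin^2(k\vartheta)\le\min\{1,k^2y\}\le2k^2y/(1+k^2y)$. By
\eqref{eq:cheb} and the bound $\abs{c_k}\le4/(3k^3)$ for $k\ge2$,
\[
 0\le g(y)-Q_L(y)=\sum_{k>L}\frac{2\sin^2(k\vartheta)}{k(k^2-1)}
 \le\frac{16}3\int_L^\infty\frac{y\,dx}{x(1+x^2y)}
 =\frac83\,y\log\Bigl(1+\frac1{L^2y}\Bigr).
\]
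Rescaling gives $0\le g(x)-p(x)\le\frac83x\log(1+\eta_L/x)$ on
$[0,\Delta]$. The right side is concave and increasing on $[0,\infty)$.
Since the $s$ eigenvalues of $A$ sum to at most one,
\begin{equation}
 0\le H_P(\rho)-\Phi_p(A)\le\tfrac83\log(1+s\eta_L).
\label{s:bias}
\end{equation}

\subsection{The variance}

On $[-1,1]$ one has
$|T_k^{(j)}|\le T_k^{(j)}(1)=\prod_{i=0}^{j-1}(k^2-i^2)/(2i+1)$
\cite{Rivlin}. The $j$th derivative of $T_k(2y-1)$, divided by $j!$, is
therefore bounded by $(2k)^{2j}/(2j)!$ on $[0,1]$. Summing against
$\abs{c_k}$, and using $\sum_{k\le L}k^{2j-3}\le L^{2j-2}$ for $j\ge2$,
gives
\begin{equation}
 \norm{p'}_\Delta\le C\log\frac{eL}\Delta,\qquad
 \frac{\|p^{(j)}\|_\Delta}{j!}
 \le\frac43\,\eta_L\,\frac{(2L)^{2j}}{\Delta^j(2j)!}\quad(j\ge2).
\label{s:derivative}
\end{equation}
We also use the elementary inequality
\begin{equation}
 k(k-1)\cdots(k-n+1)\ge k^n\,n!/n^n\ge(k/e)^n,\qquad1\le n\le k.
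\label{s:falling}
\end{equation}

Let $V_j$ be the $j$th summand of \eqref{eq:poly-var}. By
\eqref{eq:omega}, \eqref{s:falling}, $\gamma_+\le3$, and $j\le2^j$,
\[
 \frac{\gamma_+^j\omega_j(s)}{\binom Nj}
 \le\left\{\frac{6e(s+j)}N\right\}^j
 \le3^{4j}\left(\frac sN\right)^j\max\{1,j/s\}^j.
\]
Since $s/(N\Delta^2)=r^4$, we obtain
\begin{equation}
 V_j\le2\eta_L^2\max\{1,j/s\}^j
 \left\{\frac{(6Lr)^{2j}}{(2j)!}\right\}^2,\qquad2\le j\le L.
\label{s:Vj}
\end{equation}
These terms are present only if $L\ge2$. In that case $\Lambda\ge72$,
so $L\le\Lambda/36$.

For the terms with $j\le s$, inequality \eqref{s:falling} with $k=2L$
gives
\[
 \sum_{n=0}^{2L}\frac{(6Lr)^n}{n!}
 \le\sum_{n=0}^{2L}\binom{2L}n(3er)^n
 \le(1+9r)^{2L}\le(1+r)^{18L}\le(1+r)^{\Lambda/2}=\sqrt{2s}.
\]
Their sum is thus at most $4s\eta_L^2$.

Terms with $j>s$ occur only if $L>s$. Then
$\log(1+r)\le\log(2s)/(36L)<\log2$, so $r<1$ and $r\le2\log(1+r)$. It
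follows that $(6Lr)^4\le\{\log(2s)/3\}^4\le s$. By \eqref{s:Vj} and
$j^j\le(2j)!$, these terms sum to at most
$2\eta_L^2\sum_{j\ge2}1/(2j)!\le\eta_L^2$. Adding $V_1$, we conclude
that
\begin{equation}
 \Var(\widehat\Phi_p^U)\le\frac{Cs}N\log^2\frac{eL}\Delta+5s\eta_L^2.
\label{s:var}
\end{equation}

\subsection{Proof of Theorem~\ref{thm:upper}}

Concavity gives $0\le H_P(\rho)\le m\log(s/m)\le\bar m\log(es/\bar m)$.
Clipping therefore does not increase the error, and the error is always
at most $\bar m\log(es/\bar m)\le\log(es)$. This proves the theorem if
$\delta\ge\bar m$, because then $t=\bar m$. It also proves it if
$\eta>s^{-1/2}$, because then $\log(1+s\eta)\ge c\log(es)$.

Assume now that $\delta<\bar m$ and $\eta\le s^{-1/2}$. Then $t=\delta$,
$N>s$, and $\Delta>\delta/s\ge1/N$. Since $r\ge N^{-1/4}$, we have
$\Lambda\le2N^{1/4}\log(2N)\le3N$. Hence
$L=1+\lfloor\Lambda/72\rfloor\ge(1+\Lambda)/73$, and
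$\eta_L\le73^2\eta$. By \eqref{s:bias}, the squared bias is at most
$C\log^2(1+s\eta)$. For the second term of \eqref{s:var},
\[
 s\eta_L^2\le Cs\eta^2\le C\min\{1,(s\eta)^2\}\le C\log^2(1+s\eta).
\]
For the first term, $L/\Delta\le N^2$ and $es/t=e\sqrt{sN}$, so that
term is at most $Ct^2\log^2(es/t)$. \qed

\section{The minimax lower bound}
\label{supp:lower}

\subsection{Proof of Proposition~\ref{prop:regular}}

Let $P$ be the random subprojector, and put
$B(\phi):=1-\langle\phi,P\phi\rangle$. Then $f_\sigma\ge B$. For
traceless Hermitian $R$, equation \eqref{eq:design} gives
$\int f_R^2\,d\nu\le\norm R_F^2$, and pointwise
$f_R^2\le d^2\norm R_F^2$. Hence
\[
 \mathcal I_\sigma(R,R)\le(64+J)\norm R_F^2,\qquad
 J:=d^2\int B^{-1}\mathbf 1\{B<1/64\}\,d\nu.
\]
Finiteness of $J$ also forces $f_\sigma>0$ almost everywhere. Thus $P$
is regular if $J\le64$.

The integrand of $J$ vanishes outside the deterministic set
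$\mathcal S:=\{\phi:\langle\phi,Q\phi\rangle>63/64\}$. Markov's
inequality and \eqref{eq:design} give
\[
 \nu(\mathcal S)\le\Bigl(\frac{64}{63}\Bigr)^2\frac{k(k+1)}{d(d+1)}
 \le\frac{2k^2}{d^2}.
\]
For fixed $\phi\in\mathcal S$, we have
$B(\phi)\ge B':=B(Q\phi/\norm{Q\phi})$, and $B'$ has the
$\mathrm{Beta}(k-s,s)$ law. Its distribution function satisfies
\[
 \Pr(B'\le x)=\Pr\{\mathrm{Bin}(k-1,x)\ge k-s\}\le2^{k-1}x^{k/2}.
\]
Integration by parts, with $k\ge4$, yields
\[
 \E\frac{\mathbf 1\{B'<1/64\}}{B'}
 \le2^{k-1}64^{1-k/2}\Bigl(1+\frac1{k/2-1}\Bigr)\le64\cdot4^{-k}.
\]
Therefore $\E J\le128k^24^{-k}\le128\cdot2^{-k}$, and
$\Pr(J>64)\le2^{1-k}$. \qed

\subsection{Reduction to testing}

We use the method of two fuzzy hypotheses
\cite[Section~2.7.4]{Tsybakov} in the following form.

\begin{lemma}
\label{lem:fuzzy}
Consider two priors on states whose induced laws of the data are within
total variation distance $1/2$. Suppose that, under prior $i\in\{0,1\}$,
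the event
\[
 \rho\in\Theta(P,\Delta),\qquad
 \abs{H_P(\rho)-z_i}\le\abs{z_0-z_1}/4
\]
has probability at least $7/8$. Then
$R^*(P,\Delta,N)\ge(z_0-z_1)^2/128$.
\end{lemma}

\begin{proof}
Given $\widehat H$, decide for the nearer of $z_0,z_1$. The two error
probabilities sum to at least $1/2$. Under one of the priors, an error
and the displayed event therefore occur together with probability at
least $1/8$. When they do,
$|\widehat H-H_P(\rho)|\ge\abs{z_0-z_1}/4$.
\end{proof}

\subsection{Moment-matched weights}

The duality and the change of measure in the next lemma follow
\cite{LNS,WY}.

\begin{lemma}
\label{lem:moments}
Let $K\ge1$ be an integer and $0<a\le b/(4eK^2)$. There are probability
measures $\pi_0,\pi_1$ on $\{0\}\cup[a,b]$ with mean $a$, with equal
moments up to order $K$, and with
\[
 \abs{\int g\,d\pi_0-\int g\,d\pi_1}\ge\frac a8\log\Gamma,
 \qquad\Gamma:=\frac b{4aK^2}\ge e.
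\]
\end{lemma}

\begin{proof}
Let $q$ be a best uniform approximation of degree at most $K$ to
$\log x$ on $[a,b]$, with error $\epsilon$. The polynomial
$q(\Gamma x)-q(x)-\log\Gamma$ is bounded by $2\epsilon$ in absolute
value on $[a,4aK^2]$, and it equals $-\log\Gamma$ at zero. The extremal
growth property of Chebyshev polynomials \cite{Rivlin} gives
\[
 \log\Gamma\le2\epsilon\,T_K\Bigl(\frac{4K^2+1}{4K^2-1}\Bigr)
 \le2\epsilon\Bigl(\frac{2K+1}{2K-1}\Bigr)^K\le2e^2\epsilon\le16\epsilon.
\]
By the Hahn--Banach and Riesz theorems, some signed measure on $[a,b]$
of total variation two annihilates all polynomials of degree at most $K$
and integrates $\log x$ to $2\epsilon$. Its positive and negative parts
$\mu_0,\mu_1$ are probability measures. Put
$\pi_i(dx)=(a/x)\mu_i(dx)$ on $[a,b]$, and place the remaining mass at
zero. Then $\int x^j\,d\pi_i=a\int x^{j-1}d\mu_i$ for $j\ge1$, and
$\int g\,d\pi_i=-a\int\log x\,d\mu_i$.
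\end{proof}

\subsection{One random rank-one term}

Let $P$ be regular with $s\ge2$. Choose mutually orthogonal
subprojectors $P_1,P_2$ of $P$, each of rank
$s':=\lfloor s/2\rfloor\ge s/4$. For a unit vector $u$ in the range of
$P_1$, define the traceless matrix $Z_u:=uu^*-P_2/s'$. The next lemma is
a second-moment calculation of the kind used for spiked matrices
\cite{PWBM}.

\begin{lemma}
\label{lem:spike}
Let $\pi_0,\pi_1$ be probability measures on $[0,b]$ with equal moments
up to order $K$, and suppose $\kappa:=32b/\delta\le1/2$. Let
$\rho\succeq\sigma/2$ be such that $\rho+xZ_u$ is a state for all
$x\in[0,b]$ and all $u$. Let $\mathbb P_i$ be the law of $N$
observations from $\rho+xZ_u$, where $x\sim\pi_i$ and $u$ is independent
and uniform. Then $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le\kappa^{K+1}$.
\end{lemma}

\begin{proof}
Since $f_\rho\ge f_\sigma/2$, condition \eqref{eq:regular} shows that
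the positive semidefinite form $\mathcal I_\rho$ has norm at most $256$
on traceless matrices. The density of $\mathbb P_i$ relative to the law
of the data under $\rho$ is
\[
 \mathcal L_i=\E_{x\sim\pi_i,\,u}\prod_{l=1}^N
 \left\{1+x\frac{f_{Z_u}(\phi_l)}{f_\rho(\phi_l)}\right\}.
\]
We have $\int f_{Z_u}\,d\nu=\tr Z_u=0$. Therefore
$\E_\rho(\mathcal L_i\mathcal L_{i'})
=\E\{1+xx'\mathcal I_\rho(Z_u,Z_v)\}^N$, where $x\sim\pi_i$,
$x'\sim\pi_{i'}$, and the uniform vectors $u,v$ are all independent.
The binomial theorem gives
\begin{equation}
 \E_\rho(\mathcal L_0-\mathcal L_1)^2
 =\sum_{j>K}\binom Nj\left\{\int x^j\,d(\pi_0-\pi_1)\right\}^2
 \E\,\mathcal I_\rho(Z_u,Z_v)^j.
\label{s:second}
\end{equation}
Put $M_j:=\E Z_u^{\otimes j}$. The last expectation is the value of the
form $\mathcal I_\rho^{\otimes j}$ at $(M_j,M_j)$. It thus lies between
zero and $256^j\norm{M_j}_F^2$. Now
$\tr(Z_uZ_v)=\abs{\langle u,v\rangle}^2+1/s'$, and
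$\E\abs{\langle u,v\rangle}^{2l}=\binom{s'+l-1}l^{-1}\le l!/s'^{\,l}$.
Hence
\[
 \norm{M_j}_F^2=\E\{\tr(Z_uZ_v)\}^j
 \le\frac1{s'^{\,j}}\sum_{l=0}^j\binom jl\,l!\le\frac{e\,j!}{s'^{\,j}}.
\]
The moment difference in \eqref{s:second} is at most $b^j$ in absolute
value, and $256Nb^2/s'\le\kappa^2$. So \eqref{s:second} is at most
$e\sum_{j>K}\kappa^{2j}\le4\kappa^{2K+2}$. The total variation distance
is at most half the square root of this quantity.
\end{proof}

\subsection{Entropy of a sum of rank-one terms}

\begin{lemma}
\label{lem:gram}
For unit vectors $u_1,\ldots,u_n$ and numbers $x_k\ge0$,
\[
 0\le\Xi:=\sum_kg(x_k)-\tr g\Bigl(\sum_kx_ku_ku_k^*\Bigr)
 \le\sum_{k\ne l}x_l\abs{\langle u_k,u_l\rangle}^2.
\]
\end{lemma}

\begin{proof}
We may discard the indices with $x_k=0$. The Gram matrix
$G_{kl}=\sqrt{x_kx_l}\langle u_k,u_l\rangle$ has the same nonzero
eigenvalues as $\sum_kx_ku_ku_k^*$. Let $\xi_k$ be distributed according
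to the spectral measure of $G$ at the $k$th coordinate vector. Then
\[
 \tr g(G)=\sum_k\E g(\xi_k),\qquad\E\xi_k=x_k,\qquad
 \Var(\xi_k)=x_k\sum_{l\ne k}x_l\abs{\langle u_k,u_l\rangle}^2.
\]
For $x>0$ and $\xi\ge0$, we have
$0\le\xi\log(\xi/x)-\xi+x\le(\xi-x)^2/x$. Taking expectations gives
$0\le g(x_k)-\E g(\xi_k)\le\Var(\xi_k)/x_k$. Now sum over $k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}(a)}

\paragraph{The second term of the rate.}
Put $t':=t/32$, $\rho_0:=\sigma$, and $\rho_1:=(1-t')\sigma+t'P/s$. Both
states belong to $\Theta(P,\Delta)$, and
$\norm{\rho_1-\rho_0}_F^2\le2t'^2/s\le1/(512N)$. By \eqref{eq:regular},
the chi-square divergence for one observation is at most $1/(4N)$. The
total variation distance for $N$ observations is then at most
$\frac12(e^{1/4}-1)^{1/2}<1/2$. Since $H_P(\rho_0)=0$ and
$H_P(\rho_1)=t'\log(s/t')$, Lemma~\ref{lem:fuzzy} gives
\begin{equation}
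 R^*(P,\Delta,N)\ge c\,t^2\log^2(es/t).
\label{s:two-point}
\end{equation}

\paragraph{Reduction to large rank.}
It remains to prove $R^*\ge c\log^2(1+s\eta)$. Set
\[
 K:=\left\lceil\frac{\log(2s)}{\log(1+\max\{1,r\})}\right\rceil
 \le3\log(2s).
\]
If $r\ge1$, then $\Delta\le\delta$ and $K\le1+\Lambda$. If $r<1$, then
$\delta<\Delta$ and $\Lambda\ge\log(2s)/r$, so that
$\eta\le\delta/\log^2(2s)$. In both cases
\begin{equation}
 \eta\le9\min\{\delta,\Delta\}/K^2.
\label{s:eta}
\end{equation}
In particular $\log(1+s\eta)\le9st$, and \eqref{s:two-point} suffices
when $s$ is bounded. From now on, $s$ exceeds a large absolute constant.
Every $o(1)$ below refers to $s\to\infty$ and is uniform in the other
parameters.

\paragraph{The priors.}
Put
\[
 b:=\frac1{64}\min\{\delta,\Delta,s^{-1/2}\},\qquad
 n:=\lfloor2^{-12}s'\rfloor,\qquad
 a:=\min\left\{\frac b{4eK^2},\frac1{4n}\right\}.
\]
For large $s$,
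\begin{equation}
 2na\le1/2,\qquad na/b\ge\sqrt s,\qquad b/a\le s.
\label{s:sizes}
\end{equation}
Also $\kappa=32b/\delta$ satisfies
$1/\kappa\ge2\max\{1,r^2\}\ge1+\max\{1,r\}$. Thus $\kappa\le1/2$ and
$\kappa^K\le1/(2s)$.

Take $\pi_0,\pi_1$ from Lemma~\ref{lem:moments}. Under prior $i$, draw
$x_1,\ldots,x_n$ from $\pi_i$ and $u_1,\ldots,u_n$ uniformly from the
unit sphere of the range of $P_1$, all independently. Write
$X:=\sum_kx_k$. If $X\le2na$, set
\begin{equation}
 \rho:=(1-2na)\sigma+\sum_{k=1}^nx_ku_ku_k^*+\frac{2na-X}{s'}P_2.
\label{s:prior}
\end{equation}
Otherwise set $\rho:=\sigma$. The matrix \eqref{s:prior} is a state, it
dominates $\sigma/2$, and its $P$-block has the fixed trace $2na$. It
depends on the pair $(x_k,u_k)$ through the summand $x_kZ_{u_k}$.

\paragraph{The two laws of the data are close.}
Pass from prior $0$ to prior $1$ in $n$ steps, changing the law of $x_k$
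at step $k$. At that step, condition on all the other pairs, and let
$X_{-k}:=X-x_k$. If $X_{-k}\le2na-b$, Lemma~\ref{lem:spike} bounds the
conditional total variation distance by $1/(2s)$. Under either measure,
$x_l$ lies in $[0,b]$ and has mean $a$, so
$\E e^{x_l/b}\le\exp\{(e-1)a/b\}$. By Markov's inequality and
\eqref{s:sizes},
\[
 \Pr(X_{-k}>2na-b)\le\exp\{1-(3-e)na/b\}\le e^{1-\sqrt s/4}.
\]
The distance between the two laws of the data is therefore at most
$n\{1/(2s)+e^{1-\sqrt s/4}\}$, which is below $1/2$ for large $s$.

\paragraph{The priors respect the cutoff.}
Put $y:=2-X/(na)$. Then $\E y=1$ and $\Var(y)\le b/(na)\le s^{-1/2}$, so
\eqref{s:prior} applies with probability $1-o(1)$. Realize the $u_k$ as
the normalized columns of $G_1+\sqrt{-1}\,G_2$, where $G_1,G_2$ are
independent $s'\times n$ real standard Gaussian matrices. They satisfy
$\Pr(\norm{G_l}_{\rm op}>\sqrt{s'}+\sqrt n+z)\le e^{-z^2/2}$
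\cite[Theorem~II.13]{DS}. The squared column norms are chi-square with
$2s'$ degrees of freedom, and each is below $s'$ with probability at
most $e^{-cs}$. With probability $1-o(1)$, both operator norms are thus
at most $3\sqrt{s'}$ and all squared column norms are at least $s'$. On
that event,
\[
 \Bigl\|\sum_kx_ku_ku_k^*\Bigr\|_{\rm op}\le36b\le\Delta.
\]
The coefficient of $P_2$ in \eqref{s:prior} is at most
$2na/s'\le a\le\Delta$. Hence $\rho\in\Theta(P,\Delta)$ with probability
$1-o(1)$.

\paragraph{The entropies are separated.}
For the state \eqref{s:prior}, with $\Xi$ as in Lemma~\ref{lem:gram},
\[
 \frac{H_P(\rho)}{na}=2\log\frac1a
 +\frac1{na}\sum_{k=1}^nx_k\log\frac a{x_k}
 +y\log\frac{s'}{ny}-\frac\Xi{na}.
\]
The nonzero $x_k$ lie in $[a,b]$. By \eqref{s:sizes}, the second term
has variance at most $\{b/(na)\}\log^2(b/a)\le s^{-1/2}\log^2s$. Since
$s'/n\to2^{12}$ and $y\to1$ in probability, the third term differs from
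$\log(s'/n)$ by $o(1)$ in probability. Lemma~\ref{lem:gram} gives
$\Xi\ge0$ and $\E\Xi\le n^2a/s'\le2^{-12}na$, so
$\Pr(\Xi>na/64)\le1/64$. Define
\[
 z_i:=na\log\frac{s'}{na}+n\int g\,d\pi_i.
\]
Under prior $i$, we conclude that $\abs{H_P(\rho)-z_i}\le na/32$ with
probability at least $63/64-o(1)$. Lemma~\ref{lem:moments} gives
$\abs{z_0-z_1}\ge(na/8)\log\Gamma\ge na/8$. All hypotheses of
Lemma~\ref{lem:fuzzy} now hold, and
\[
 R^*(P,\Delta,N)\ge c\,(na\log\Gamma)^2.
\]

Finally, put $w:=nb/K^2$. Then $na=\min\{w/e,1\}/4$ and
$\Gamma=\max\{e,w\}$, so $na\log\Gamma\ge c\log(1+w)$. By \eqref{s:eta}
and $K\le3\log(2s)$, we have $w\ge c\min\{s\eta,s^{1/4}\}$. Since
$s\eta\le s$, it follows that $\log(1+w)\ge c\log(1+s\eta)$. Together
with \eqref{s:two-point}, this proves part (a). \qed

\subsection{Proof of Theorem~\ref{thm:lower}(b)}

By Proposition~\ref{prop:regular} with $Q=P$, there is a regular
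subprojector $\widetilde P$ of $P$ of rank
$\tilde s=\lfloor s/2\rfloor$. Tildes will denote the quantities
attached to $(\widetilde P,\Delta,N)$. Since $\delta\le\Delta$, we have
$t=\delta$, $\tilde t=\tilde\delta\asymp\delta$, and
$\tilde\eta\asymp\eta\asymp\delta/\log^2(2s)$.

Apply the two constructions of part (a) to $\widetilde P$. Put
$D:=d-\tilde s$ and $k:=s-\tilde s\le\min\{D,2\tilde s\}$. Every state
in those constructions has the form
$\widetilde A+(1-\tilde m)(I-\widetilde P)/D$, and $1/D\le2/d\le\Delta$.
Such a state belongs to $\Theta(P,\Delta)$ whenever it belongs to
$\Theta(\widetilde P,\Delta)$, and
\[
 H_P(\rho)=H_{\widetilde P}(\rho)+k\,g\{(1-\tilde m)/D\}.
\]

In the two-point construction, let $t'=\tilde\delta/32$. Concavity gives
$g\{(1-t')/D\}\ge(1-t')g(1/D)$. Also
$(k/D)\log D\le\log k+g(k/D)\le\log(2e\tilde s)$. Hence
\[
 H_P(\rho_1)-H_P(\rho_0)
 \ge t'\left\{\log\frac{\tilde s}{t'}-\frac kD\log D\right\}
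 \ge t'\log\frac{16}{e\tilde\delta}\ge c\,\delta\log\frac e\delta,
\]
and $R^*(P,\Delta,N)\ge c\,\delta^2\log^2(e/\delta)$.

In \eqref{s:prior}, the trace $\tilde m=2na$ is the same under both
priors. Thus $H_P$ and $H_{\widetilde P}$ differ by a constant, and
$R^*(P,\Delta,N)\ge c\log^2(1+s\eta)$ for large $s$. For bounded $s$,
the same inequality follows from the two-point bound, because
$s\eta\le C\delta$.

It remains to account for the difference between $\delta\log(es/\delta)$
and $\delta\log(e/\delta)$. Since $\delta\le1$, concavity gives
\[
 \log(1+s\eta)\ge c\log\left\{1+\frac{\delta s}{\log^2(2s)}\right\}
 \ge c\,\delta\log\left\{1+\frac s{\log^2(2s)}\right\}
 \ge c\,\delta\log s.
\]
The two lower bounds together therefore give
$R^*(P,\Delta,N)\ge c\,\mathcal R(s,\Delta,N)$. \qed

\subsection{Proof of Corollary~\ref{cor:full}}

Take $P=I$ and $\Delta=1$, so that $\Theta(P,\Delta)$ contains all
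states and $H_P=S$. For $N\ge d\ge4$, Theorems~\ref{thm:upper}
and~\ref{thm:lower}(b) together with \eqref{eq:large-cutoff} give
\eqref{eq:full}. The minimax risk is nonincreasing in $N$, is at most
$\log^2d$, and has order $\log^2d$ at $N=d$. This settles the case
$N\le d$.

For small $\varepsilon$, a risk of at most $\varepsilon^2$ thus requires
$N>d$. The first term of \eqref{eq:full} is of order at most
$\varepsilon^2$ exactly when $N$ is at least of order
$d^3/(\varepsilon^2\log^4d)$. For the second term, the threshold is
$d\log^2(d/\varepsilon)/\varepsilon^2$. Since
$d\log^2d\le Cd^3/\log^4d$, the sum of the two thresholds has the stated
order. \qed

\end{document}
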